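# Excess Risk of Federated One-Shot Ensemble Clustering in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated One-shot Ensemble Clustering (FONT) lets every site's model label every subject, averages the resulting distance matrices, and clusters the average. Its existing theory concerns the distance matrix. We determine the accuracy of the final clustering rule. We consider $M$ identically distributed sites of $n$ subjects, where $M\to\infty$ at most polynomially in $n$. Each site fits by maximum likelihood a fixed, correctly specified spherical Gaussian mixture with affinely independent means. The excess misclassification risk is then asymptotically $A/n$ for one site and $A/(nM)$ for the pooled data. We show that FONT is asymptotically a vote with an explicit loss matrix. With at least three clusters, and apart from exact ties and one symmetric case, its excess risk has order $n^{-1/2}$, $n^{-1}$ or $(nM)^{-1}+n^{-3/2}$, according to that matrix. All three orders occur. In the first case FONT assigns labels that no site proposed and is worse than every local model. The $n^{-3/2}$ term arises where three clusters meet. Under a nondegeneracy condition and for $M=o(n/\log^4 n)$, no fixed function of a subject's $M$ labels avoids it. If each model also reports its second choice, a Condorcet rule attains $\pi/2$ times the pooled excess risk for $M\le n/\log^9 n$.

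## 1 Introduction

When records cannot leave the institutions that hold them, one can fit a clustering model at each site and combine the fitted partitions. Sites name their clusters arbitrarily, so consensus methods often combine co-membership matrices, which do not depend on the names (Strehl and Ghosh, 2002; Li et al., 2007). The FONT algorithm of R. Duan et al. (2024) refines this approach. Under each local model, the distance between two subjects is the distance between the fitted centers of their clusters. These distance matrices are averaged with spectral weights, and the average is clustered. Its authors prove, under an additive noise model, that the average becomes parallel to the oracle distance matrix.

This guarantee leaves the gain from the ensemble undetermined. Correct local models fitted on $n$ subjects already agree on all but a fraction of roughly $n^{-1/2}$ of the population, so each of them gives a matrix close to the oracle. The ensemble matters only for the remaining subjects. We therefore ask: when all local models are correct, how does the excess misclassification risk of FONT compare with that of one site and that of the pooled data?

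Related results fall into three groups. Averaging local parameter estimates gives mean squared error of order $(nM)^{-1}+n^{-2}$ under regularity conditions (Zhang et al., 2013). Binary voting behaves like a median (Bühlmann and Yu, 2002; Minsker, 2019). The closest work to ours is J. Duan et al. (2018), who expand the excess risk of majority voting among binary nearest neighbor classifiers and find that its variance term is inflated by $\pi/2$. For several classes, there are bounds in terms of the voters' error rates and disagreement (Aeeneh et al., 2023; Theisen et al., 2023), and plurality is known to depend on how errors are spread among the wrong labels (Liu, 2026). To our knowledge, no excess risk expansion is available for a multiclass vote among locally fitted models, or for FONT.

In this paper we answer the question for Gaussian mixtures fitted by maximum likelihood at identically distributed sites. The factor $\pi/2$ reappears, along with two effects that need at least three clusters. First, a subject disputed between two clusters can be assigned to a third, which makes the ensemble worse than each of its members. Second, where three clusters meet, one label splits the vote between the other two. This causes a bias that more sites do not reduce. Under a nondegeneracy condition, we show that the bias affects every fixed rule based on a subject's labels. We also show that second choices remove it. Combining ranked outputs is an established idea (Ho et al., 1994; Cornelio et al., 2019). Our contribution is the change in rate that one extra rank brings.

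Section 2 gives the setting, the reduction of FONT to a vote, and the main theorems. Section 3 works out examples, and Section 4 discusses limitations. The remaining proofs are in the Supplementary Material.

## 2 Method

### 2.1 Problem set-up

There are $N=nM$ independent subjects, $n$ at each of $M$ sites. A subject has an unobserved label $Y\in[K]$, with $P(Y=k)=\alpha_k>0$, and an observed vector with law $X\mid Y=k\sim N(\mu_k,I_p)$. The mixture is fixed and its means are affinely independent. Throughout, $n,M\to\infty$ with $M\le n^{a_0}$ for some fixed $a_0$, and we put $\delta_n=(\log n)^2/\sqrt n$.

Let $f_k(x)=\alpha_k\phi(x-\mu_k)$, where $\phi$ is the standard normal density, and let $f_*=\max_kf_k$. The Bayes rule is $h^*=\arg\max_kf_k$. Write $P_k=P\{h^*(X)=k\}$ and $d_{kl}=\|\mu_k-\mu_l\|$. The excess risk of a rule $h$ on a new subject, after its labels are matched to the true ones, is

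$$\mathcal E(h)=\int\{f_*(x)-f_{h(x)}(x)\}\,dx .$$

We parametrize the mixture by $\gamma=(a_1,\dots,a_{K-1},\mu_1,\dots,\mu_K)$. Here the scores $s_k(x;\gamma)=a_k+\mu_k^\top x$, with $a_K=0$, satisfy $s_k-s_l=\log(f_k/f_l)$. Site $m$ computes the maximum likelihood estimate $\hat\gamma^{(m)}$ over a compact set that is closed under relabeling and contains $\gamma$ in its interior. It ranks the labels at $x$ by their fitted scores, and $h_m(x)$ is its first choice. For the analysis only, we rename each site's labels so that $\hat\gamma^{(m)}$ is closest to $\gamma$. The *vote shares* are

$$v_k(x)=\frac1M\#\{m:h_m(x)=k\}.$$

Let $\mathcal I$ be the Fisher information, $Z\sim N(0,\mathcal I^{-1})$, and $\xi_k(x)=s_k(x;Z)$. Let $\sigma_{kl}(x)$ be the standard deviation of $\xi_k(x)-\xi_l(x)$. For three labels, these standard deviations are the sides of a nondegenerate triangle, which we call the *noise triangle* at $x$.

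For $S\subseteq[K]$, let $F_S$ be the set of points where exactly the labels in $S$ attain the maximal true score. By affine independence, $F_S$ is a nonempty open subset of an affine space of codimension $|S|-1$. Integrals over $F_S$ use Lebesgue measure on that space, or counting measure if it is a point. Let $J_S$ be the volume of the parallelepiped spanned by the vectors $\mu_l-\mu_{\min S}$, $l\in S\setminus\{\min S\}$.

Our benchmarks are a single site and the pooled maximum likelihood rule:

$$\mathbb E\,\mathcal E(h_m)\sim\frac An,\qquad \mathbb E\,\mathcal E(h_{\rm pool})\sim\frac AN,\qquad A=\sum_{k<l}\frac1{2d_{kl}}\int_{F_{\{k,l\}}}f_*\,\sigma_{kl}^2 . \tag{1}$$

Expansions of this kind are classical (Efron, 1975). We verify (1) in Section S.3.

### 2.2 FONT as a vote, and a runner-up algorithm

FONT forms the distances

$$\hat D^{(m)}(x,x')=\big\|\hat\mu^{(m)}_{h_m(x)}-\hat\mu^{(m)}_{h_m(x')}\big\|$$

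and their $N\times N$ matrices $\hat{\mathbf D}^{(m)}$ on the subjects. Let $G$ be the $M\times M$ matrix of cosines between these matrices, and let $\hat w$ be its nonnegative leading eigenvector. The ensemble distance is

$$\tilde D=\sum_m\omega_m\hat D^{(m)},\qquad \omega_m\propto\hat w_m/\|\hat{\mathbf D}^{(m)}\|_F .$$

Its scale is irrelevant, so we take $\sum_m\omega_m=1$.

R. Duan et al. finish by applying K-means to the ensemble matrix. We interpret this as K-means on its rows $r(X_i)$, where $r(x)=(\tilde D(x,X_j))_{j\le N}$. We also treat K-medoids, which uses $\tilde D$ directly as a dissimilarity. In both cases we take a global minimizer and assign a point $x$ to the nearest center.

Call a symmetric $K\times K$ matrix $L$ a *loss matrix* if its diagonal is zero and its other entries are positive. Put $\Psi_L(v)=\arg\min_k(Lv)_k$. A rule $h$ is an *$L$-vote* if, for every $a$, there is a $C$ such that with probability $1-O(n^{-a})$,

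$$(Lv(x))_{h(x)}\le\min_k(Lv(x))_k+C\delta_n\quad\text{for all }x. \tag{2}$$

Plurality voting corresponds to equal off-diagonal entries.

**Proposition 1.** *FONT is an $L$-vote, with*

$$L_{kl}=\sum_jP_j(d_{kj}-d_{lj})^2\quad\text{for K-means},\qquad L_{kl}=d_{kl}\quad\text{for K-medoids}.$$

**Remark 1.** The same proof covers co-membership distances, with spectral or equal weights, on setting $d_{kl}=1$ for $k\ne l$.

The following algorithm asks each model for one more label per subject.

**Algorithm 1: Runner-up ensemble**

1. Each site fits its model and shares it with the other sites.
2. For every subject and model, the center receives a ballot listing the first and second choices.
3. The center renames each model's labels to maximize the agreement of its first choices with those of model 1.
4. A ballot prefers its first label to its second, and both to all unlisted labels. Label $k$ *beats* $l$ if more ballots prefer $k$ to $l$ than $l$ to $k$.
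5. If one label beats all others (a Condorcet winner), return it. Otherwise return a label with the most first choices.

### 2.3 Theoretical results on the excess risk

The rate depends on whether a label can win without receiving a vote. Consider probability vectors $v$ with at most $r$ nonzero entries.

- $L$ is *$r$-safe* if, for every such $v$, all minimizers of $(Lv)_k$ lie in the support of $v$.
- $L$ is *$r$-captured* if, for some such $v$, no minimizer lies in the support of $v$.

The only other possibility is that a label without votes can tie but never win. Every $L$ is 1-safe. If $v$ is supported on $\{k,l\}$, then $(Lv)_j\ge\min(v_k,v_l)(L_{kj}+L_{jl})$, with equality when $v_k=v_l$. Hence $L$ is 2-safe when it satisfies the strict triangle inequality, and 2-captured when $L_{kl}>L_{kj}+L_{jl}$ for some triple.

For $u\in\mathbb R^S$, normalized by $u_{\min S}=0$, define the limiting vote shares

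$$q^S_k(x,u)=P\{u_k+\xi_k(x)>u_l+\xi_l(x)\text{ for all }l\in S\setminus\{k\}\},\qquad k\in S.$$

Set $q^S_k=0$ for $k\notin S$. For a 3-safe $L$, put

$$B_L=\sum_{|S|=3}\frac1{J_S}\int_{F_S}f_*(x)\int_{\mathbb R^2}\Big\{\max_{k\in S}u_k-u_{\Psi_L(q^S(x,u))}\Big\}\,du\,dx .$$

**Theorem 1.** *In the setting of Section 2.1, let $h$ be an $L$-vote.*

1. *Suppose that $L$ is $r$-safe and $(r+1)$-captured, with $r\in\{1,2\}$. Then $\mathbb E\,\mathcal E(h)\asymp n^{-r/2}$. Moreover, for some $c>0$, $\mathcal E(h)\ge cn^{-r/2}$ with probability tending to one.*

2. *Suppose that $L$ is 3-safe. Then $B_L<\infty$ and*
$$\mathbb E\,\mathcal E(h)=\frac\pi2\,\frac AN+\frac{B_L}{n^{3/2}}+R_n+o\big(N^{-1}+n^{-3/2}\big),$$
*where $0\le R_n=O(n^{-3/2})$. If $L$ is also 4-safe, which is automatic for $K\le4$, then $R_n=O(n^{-2})$.*

3. *In Part 2 with $K\ge3$, $B_L=0$ if and only if the off-diagonal entries of $L$ are all equal and, for every triple $S$, the noise triangle is equilateral throughout $F_S$.*

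With probability tending to one, all local models satisfy $\mathcal E(h_m)=O(\log n/n)$ simultaneously (Section S.3). In the 2-captured case, FONT is therefore worse than the worst local model by a factor of order at least $\sqrt n/\log n$. In the 2-safe, 3-captured case, it has the rate of a single site however many sites take part. In the 3-safe case with $K\ge3$, outside the symmetric situation of Part 3, it has the pooled rate exactly when $M=O(\sqrt n)$. These conclusions are compatible with the theorems of R. Duan et al., since the ensemble matrix approaches the oracle in every case.

One might hope to remove the $n^{-3/2}$ term by a better rule for counting votes. The next result excludes this when the noise triangle changes shape along a junction of three clusters.

**Theorem 2.** *Suppose that $M=o(n/\log^4n)$, and that for some triple $S$ the angles of the noise triangle are not constant on $F_S$. There is a $c>0$ such that, for all large $n$ and every nonrandom map $\psi:[K]^M\to[K]$, the rule $h(x)=\psi(h_1(x),\dots,h_M(x))$ satisfies*

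$$\mathbb E\,\mathcal E(h)\ge cn^{-3/2}.$$

The map $\psi$ may depend on $n$, $M$ and the true mixture. The obstruction is that the same vote shares correspond to different Bayes labels at different points of the junction. Example 3 verifies the hypothesis for well-separated mixtures with unequal proportions and $p\ge K$.

**Theorem 3.** *If $M\le n/\log^9n$, the rule $h$ returned by Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(h)\sim\frac\pi2\,\frac AN .$$

No safety or symmetry condition is needed. Under the hypothesis of Theorem 2, one extra label per model thus raises the number of sites compatible with the pooled rate from order $\sqrt n$ to $n/\log^9 n$.

## 3 Examples

**Example 1 (worse than every site).** Let $K=3$, $d_{13}=d_{23}=d$ and $d_{12}=\lambda d$, with $0<\lambda<2$. For K-means, Proposition 1 gives

$$L_{13}+L_{23}-L_{12}=2d^2\{1-\lambda(1-P_3)\}.$$

So FONT has excess risk of order $n^{-1/2}$ whenever $\lambda(1-P_3)>1$. With equal proportions, $P_3\to1/3$ as $d\to\infty$. Any $\lambda>3/2$, that is, any apex angle above about $97.2^\circ$, then suffices for large $d$. A subject on whom the sites split evenly between clusters 1 and 2 is assigned to cluster 3.

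For K-medoids, the matrix $L=(d_{kl})$ satisfies the strict triangle inequality, and $B_L>0$ if $\lambda\ne1$. Changing the last step alone therefore improves the rate from $n^{-1/2}$ to $N^{-1}+n^{-3/2}$.

**Example 2 (no gain in rate).** Let $K=4$, with all distances equal to $d$ and $\alpha_1=\alpha_2=\alpha_3$. For K-means, $L_{kl}=d^2(P_k+P_l)$ for $k\ne l$, which is 2-safe. At $v=(\frac13,\frac13,\frac13,0)$, the first three labels have loss $4d^2P_1/3$ and the fourth has loss $d^2(P_1+P_4)$. Hence $L$ is 3-captured if $P_4<1/10$, and the excess risk then has order $1/n$.

**Example 3 (the hypothesis of Theorem 2).** Let $p\ge K\ge3$ and $\alpha_1\ne\alpha_2$. Let $\mu_k=\Delta\nu_k$ for fixed affinely independent $\nu_k$. We show that the hypothesis holds for $S=\{1,2,3\}$ and all large $\Delta$.

In the coordinates $(\alpha,\mu)$, the Fisher information equals the information in labeled data minus the expected conditional variance, given $X$, of the labeled-data score. The first term does not depend on $\Delta$. The second is $O(e^{-c\Delta^2})$, because $P\{h^*(X)\ne Y\}$ is of that form. Hence, uniformly in $x$,

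$$\sigma_{kl}^2(x)=\{1+O(e^{-c\Delta^2})\}(b_k+b_l),\qquad b_k=\frac{1+\|x-\mu_k\|^2}{\alpha_k}.$$

On $F_S$, the quantity $\|x-\mu_k\|^2-2\log\alpha_k$ is the same for all $k\in S$. So $b_1,b_2,b_3$ are comparable, and

$$\frac{\sigma_{12}^2+\sigma_{13}^2-\sigma_{23}^2}{\sigma_{12}^2+\sigma_{23}^2-\sigma_{13}^2}=\frac{\alpha_2}{\alpha_1}\left\{1+\frac{2\log(\alpha_1/\alpha_2)}{1+\|x-\mu_2\|^2}\right\}+O(e^{-c\Delta^2}).$$

The left side depends only on the angles of the noise triangle. The set $F_S$ contains a point of norm $O(\Delta)$. Since $p\ge K$, it also contains a line through that point orthogonal to all $\mu_k-\mu_l$. Along this line the right side varies by at least $c'\Delta^{-2}$, so the angles are not constant.

## 4 Discussion

In our setting the spectral weights are asymptotically equal, and the accuracy of FONT is decided by its final clustering step. The center can estimate $L$ from the fitted means and cluster sizes and check the triangle inequality. When the inequality fails, K-medoids avoids the worst regime.

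Our results are asymptotic and concern a fixed dimension. The constants can be very small for well-separated clusters, so large samples may be needed before the rates are visible. We have not treated heterogeneous sites, resampled pseudo-sites, or local K-means fits, whose limiting partition generally differs from the Bayes rule.

Theorem 2 does not cover rules that also use the fitted parameters or other subjects' labels. Indeed, by Lemma 1 below, the average of the matched estimates differs from the pooled estimate by only $O(\log n/n)$ with high probability. Algorithm 1 is of interest when aggregation is to be done from labels alone.

## Supplementary Material

Constants $C,c>0$ do not depend on $n$, $M$ or $x$. We write $\langle x\rangle=1+\|x\|$ and let $\Phi$ be the standard normal distribution function. An event is *overwhelming* if it has probability $1-O(n^{-a})$, where $a$ can be made arbitrarily large by enlarging the constants in its definition. Since $\mathcal E\le1$ and $M\le n^{a_0}$, complements of such events do not affect our expansions.

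### S.1 The local models

**Lemma 1.** *With overwhelming probability, $\sqrt n(\hat\gamma^{(m)}-\gamma)=Z_n+O(\log n/\sqrt n)$ and $\|Z_n\|=O(\sqrt{\log n})$, where $Z_n$ is $n^{-1/2}\mathcal I^{-1}$ times the sum of the site's likelihood scores. All moments of $\sqrt n(\hat\gamma^{(m)}-\gamma)$ are bounded. Uniformly over convex sets $\mathcal C$,*

$$P\{\sqrt n(\hat\gamma^{(m)}-\gamma)\in\mathcal C\}=P(Z\in\mathcal C)+O(\delta_n).$$

*Proof.* The log-likelihood of one observation is

$$\log\phi(x)+\log\sum_ke^{s_k(x;\gamma)}-\log\sum_ke^{a_k+\|\mu_k\|^2/2}.$$

On bounded parameter sets, its derivatives of order $j\ge1$ are bounded by $C\langle x\rangle^j$. For distinct means, the functions $e^{\mu_k^\top x}$ and $x_ie^{\mu_k^\top x}$ are linearly independent. So $\gamma$ is identifiable up to relabeling and $\mathcal I$ is nonsingular.

A finite cover of the parameter set and Bernstein's inequality show that $\hat\gamma^{(m)}$ lies in any fixed neighborhood of $\gamma$ with overwhelming probability. Also with overwhelming probability, the average score and average Hessian at $\gamma$ are within $C\sqrt{\log n/n}$ of their means, and the average of $\langle X_i\rangle^3$ is bounded. Taylor expansion of the likelihood equation gives first $\|\hat\gamma^{(m)}-\gamma\|\le C\sqrt{\log n/n}$ and then the stated remainder.

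The moments of $Z_n$ are bounded by Rosenthal's inequality, and compactness handles the exceptional event. For the last claim we use two published facts in fixed dimension. The central limit theorem for independent, identically distributed vectors with a finite third moment has error $O(n^{-1/2})$ uniformly over convex sets (Bentkus, 2003). The $\epsilon$-neighborhood of the boundary of a convex set has Gaussian measure $O(\epsilon)$, uniformly (Ball, 1993). ∎

For almost every $x$, order the labels as $[1],\dots,[K]$ by decreasing true score. Put $t_j=s_{[1]}-s_{[j]}$ and $\tau_j=\sqrt n\,t_j$, with $t_j=\infty$ for $j>K$. Returning $[j]$ costs $f_*(1-e^{-t_j})\le f_*\min(1,t_j)$.

The scores are linear in $\gamma$, so Lemma 1 gives, for every $b>0$ and $j\ge2$,

$$P\{\text{site }m\text{ ranks some }[i],\ i\ge j,\text{ above }[1]\}\le C\langle x\rangle^b(1+\tau_j)^{-b}, \tag{3}$$

$$P\{\text{site }m\text{ ranks }[1]\text{ above }[j]\}=\Phi\big(\tau_j/\sigma_{[1][j]}(x)\big)+O(\delta_n). \tag{4}$$

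Here $\sigma_{kl}(x)\le C\langle x\rangle$. On a region with a fixed ordering, $t_2,\dots,t_j$ can be completed to affine coordinates. Integrating out the other coordinates gives, for $H\ge0$,

$$\int\langle x\rangle^bf_*(x)H(\tau_2,\dots,\tau_j)\,dx\le Cn^{-(j-1)/2}\int_{0\le\tau_2\le\dots\le\tau_j}H(\tau)\,d\tau. \tag{5}$$

Near $F_S$ we use the coordinates

$$x=x_0+n^{-1/2}W_Su,\qquad dx=n^{-(|S|-1)/2}J_S^{-1}\,du\,dx_0. \tag{6}$$

Here $x_0$ is the orthogonal projection of $x$ onto the affine hull of $F_S$. The vector $W_Su$ is normal to that hull and satisfies $(\mu_k-\mu_l)^\top W_Su=u_k-u_l$ for $k,l\in S$. By Lemma 1, uniformly for $(x_0,u)$ in compact subsets of $F_S\times\mathbb R^{|S|-1}$,

$$P\{h_m(x)=k\}=q^S_k(x_0,u)+O(\delta_n)\quad(k\in S),\qquad P\{h_m(x)\notin S\}=O(n^{-a}). \tag{7}$$

The next lemma is the Gaussian case of the inversion of choice probabilities (Hotz and Miller, 1993).

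**Lemma 2.** *The map $q^S$ is smooth in $(x,u)$. For fixed $x$, it is a real-analytic diffeomorphism from $\mathbb R^{|S|-1}$ onto the interior of the probability simplex on $S$.*

*Proof.* The differences among the $\xi_k(x)$ are nondegenerate Gaussian, which gives smoothness and analyticity. The map is the gradient of $\Gamma(u)=\mathbb E\max_{k\in S}(u_k+\xi_k)$. The Hessian of $\Gamma$ has negative off-diagonal entries and zero row sums, so it is positive definite modulo constant vectors. Thus $q^S$ is injective with nonsingular derivative. For an interior point $v$, we have $\Gamma(u)-v^\top u\ge\max_ku_k-v^\top u\to\infty$ as the normalized $u$ tends to infinity. At a minimizer, $q^S=v$. ∎

Let $w_j(x)$ be the share of sites that rank $[1]$ above $[j]$. Let $z(x)$ be the share whose first choice is outside $\{[1],[2]\}$. Put

$$\beta_0=M^{-1/2}+\delta_n,\qquad \beta=\beta_0+(1+\tau_3)^{-4}.$$

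**Lemma 3.** *For fixed $C_0$ and large $n$,*

$$P\{2w_2-1\le C_0(z+\delta_n)\}\le C\langle x\rangle^{24}\min\{1,(\beta/\tau_2)^4\},$$

$$P\{w_j\le1/2\}\le C\langle x\rangle^{24}\min\{1,(\beta_0/\tau_j)^4\}.$$

*Proof.* By (4), the first event implies

$$\frac{c\min(\tau_2,1)}{\langle x\rangle}\le|w_2-\mathbb Ew_2|+|z-\mathbb Ez|+\mathbb Ez+\delta_n .$$

Independence of the sites and (3) bound the $L^8$ norm of the right side by $C\langle x\rangle^4\beta$. So the probability is at most $C\langle x\rangle^{40}\{\beta/\min(\tau_2,1)\}^8$.

The event also forces $1-w_2+z\ge c$. By (3) and Markov's inequality, its probability is at most $C\langle x\rangle^8(1+\tau_2)^{-8}$. Take the geometric mean of the two bounds and use $(1+\tau_2)\min(\tau_2,1)\ge\tau_2$. The second claim follows in the same way, with $z$ omitted. ∎

Call $x$ *clear* if $\|x\|\le\log n$ and $t_2(x)>\delta_n$. Let $\Omega$ be the event that:

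- $\max_m\|\hat\gamma^{(m)}-\gamma\|\le C\sqrt{\log n/n}$;
- at most $CN\delta_n$ subjects are not clear;
- for each $k$, the fraction of subjects with Bayes label $k$ is within $\delta_n$ of $P_k$.

By Lemma 1, (5) and Hoeffding's inequality, $\Omega$ is overwhelming. On $\Omega$, for $\|x\|\le\log n$ and large $n$, every site ranks $[1]$ above every label $[j]$ with $t_j>\delta_n$. In particular, all sites agree with $h^*$ at clear points.

### S.2 Proof of Proposition 1

Work on $\Omega$. All fitted distances are bounded. If $x'$ is clear with Bayes label $l$, then $\hat D^{(m)}(x,x')=d_{h_m(x),l}+O(\delta_n)$ for every $x$. Hence, uniformly in $m$ and $m'$,

$$N^{-2}\langle\hat{\mathbf D}^{(m)},\hat{\mathbf D}^{(m')}\rangle=\sum_{k,l}P_kP_ld_{kl}^2+O(\delta_n).$$

Every entry of $G$ is therefore $1+O(\delta_n)$. Since $\hat w$ is positive and proportional to $G\hat w$, we get $\omega_m=\{1+O(\delta_n)\}/M$. Consequently,

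$$\tilde D(x,x')=\sum_kv_k(x)d_{kl}+O(\delta_n). \tag{8}$$

*K-means.* Use the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\mathbb R^N$, normalized as averages, and put $\rho_k=(d_{k,h^*(X_j)})_{j\le N}$. Then $\|\rho_k-\rho_l\|_2^2=L_{kl}+O(\delta_n)$. By (8),

$$\Big\|r(x)-\sum_kv_k(x)\rho_k\Big\|_1=O(\delta_n).$$

The centers $\rho_k$ have average cost $O(\delta_n)$, and hence so do the optimal centers. Each Bayes class contains a positive fraction of the subjects, so some optimal center $c_k$ lies within $O(\sqrt{\delta_n})$ of $\rho_k$ in $\|\cdot\|_2$. These $K$ centers are distinct.

The cluster of $c_k$ thus consists of the clear subjects of class $k$ and $O(N\delta_n)$ others. Since $c_k$ is its mean, $\|c_k-\rho_k\|_1=O(\delta_n)$. All entries are bounded, so with $v=v(x)$,

$$\|r(x)-c_k\|_2^2=\Big\|\sum_lv_l\rho_l-\rho_k\Big\|_2^2+O(\delta_n)=(Lv)_k-\tfrac12v^\top Lv+O(\delta_n).$$

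This proves (2).

*K-medoids.* The function $\tilde D$ is a pseudometric that vanishes between clear points of the same class. Choosing one clear subject from each class gives average cost $O(\delta_n)$. Hence each class has its own optimal medoid within $O(\delta_n)$ of its clear subjects. By (8) and the triangle inequality, the distance from $x$ to that medoid is $\sum_lv_l(x)d_{kl}+O(\delta_n)$, where $k$ is the class. This proves (2). ∎

### S.3 Proof of Theorem 1 and of the benchmarks

After modifying $h$ on a negligible event, we may assume that (2) always holds. Write $\mathbb E\,\mathcal E(h)=\sum_{j\ge2}\mathcal E_j$, where $\mathcal E_j$ is the expected cost of returning $[j]$.

**Step 1: upper bounds.** Let $L$ be $r$-safe and $|S|\le r$. By compactness of the simplex and (2), for large $n$ the rule can return a label outside $S$ only if those labels receive a total share of at least $c$. Markov's inequality and (3) give

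$$P\{h(x)=[j]\}\le C\langle x\rangle^b(1+\tau_{\min(j,r+1)})^{-b}. \tag{9}$$

Take $b$ large and apply (5). Bound the cost by $f_*\tau_j/\sqrt n$ if $j\le r+1$, and by $f_*$ otherwise. This yields

$$\mathcal E_j=O(n^{-j/2})\quad(j\le r+1),\qquad \mathcal E_j=O(n^{-r/2})\quad(j>r+1).$$

These bounds prove the upper bound in Part 1, and the claims in Part 2 about $R_n=\sum_{j\ge4}\mathcal E_j$.

**Step 2: the lower bound in Part 1.** Take a vector $v^0$ witnessing capture. By $r$-safety, its support $S$ has exactly $r+1$ elements. By Lemma 2, $v^0=q^S(x_0,u^0)$ for some $x_0\in F_S$ and $u^0$.

Under (6), a small compact neighborhood of $(x_0,u^0)$ corresponds to a set of volume of order $n^{-r/2}$. On that set, (7) and Chebyshev's inequality show that $v(x)$ is close to $v^0$ with probability $1-O(1/M)$, uniformly. In that case $h(x)\notin S$, which costs at least a constant. By Fubini's theorem and Markov's inequality, this happens on at least half of the set with probability $1-O(1/M)$. On $\Omega$, no site votes for the label returned there.

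**Step 3: the expansion in Part 2.** Fix a large $T$ and a small $\epsilon>0$. We divide $\mathcal E_2+\mathcal E_3$ among three zones.

*The zone $\tau_3\le T$.* Use (6) with $S=\{[1],[2],[3]\}$. By (7) and $M\to\infty$, $v(x)\to q^S(x_0,u)$ in probability for $x_0\in F_S$. By 3-safety and Lemma 2, the minimizer of $Lq^S$ belongs to $S$ and is unique for almost every $u$.

The cost of label $k\in S$, multiplied by $\sqrt n$, tends to $f_*(x_0)(\max_lu_l-u_k)$. It is dominated by $CTe^{-c\|x_0\|^2}$. So this zone contributes $\{B_{L,T}+o(1)\}n^{-3/2}$, where $B_{L,T}$ is $B_L$ with the inner integral restricted to $\max u-\min u\le T$.

Outside this zone, (9) and (5) bound the contribution to $\mathcal E_3$ by $CT^{-5}n^{-3/2}$. It remains to study $\mathcal E_2$.

*The zone $T<\tau_3\le\epsilon\sqrt n$.* We have

$$(Lv)_{[2]}-(Lv)_{[1]}=L_{[1][2]}(2w_2-1)+O(z).$$

So $h(x)=[2]$ implies the first event of Lemma 3. Since $\int_0^\infty\tau\min\{1,(\beta/\tau)^4\}\,d\tau=\beta^2$, inequality (5) bounds the contribution by

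$$Cn^{-3/2}\int_T^{\epsilon\sqrt n}\beta^2\,d\tau_3\le C\epsilon\Big(\frac1N+\frac{\delta_n^2}n\Big)+CT^{-7}n^{-3/2}.$$

The same estimates, applied to $T<\tau_3\le T'$ with $T'$ fixed, give $B_{L,T'}-B_{L,T}\le CT^{-5}$. Hence $B_{L,T}\uparrow B_L<\infty$.

*The zone $t_3>\epsilon$.* Passing to subsequences, we may assume that $M\delta_n^2$ either tends to zero or is bounded below. In the second case, Lemma 3 and (5) bound the contribution by $O(\delta_n^2/n)$. Both this bound and $1/N$ are then $o(n^{-3/2})$.

In the first case, use (6) with $S=\{k,l\}=\{[1],[2]\}$ and $u_k-u_l=y/\sqrt M$. Fix $x_0\in F_S$ with $t_3(x_0)>\epsilon$, and fix $y\ne0$. With probability tending to one, all votes lie in $S$. The rule then follows the majority unless $|w_2-\frac12|\le C\delta_n=o(M^{-1/2})$. By (4) and the binomial central limit theorem,

$$\sqrt M\,(w_2-\tfrac12)\Rightarrow N\Big(\frac{|y|}{\sqrt{2\pi}\,\sigma_{kl}(x_0)},\frac14\Big).$$

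Therefore $P\{h(x)=[2]\}\to\Phi(-\sqrt{2/\pi}\,|y|/\sigma_{kl}(x_0))$.

The cost is asymptotic to $f_*(x_0)|y|/\sqrt N$, and $dx=dy\,dx_0/(\sqrt N\,d_{kl})$. Lemma 3 supplies the dominating function $Ce^{-c\|x_0\|^2}|y|\min(1,y^{-4})$. Also,

$$\int_{\mathbb R}|y|\,\Phi(-\kappa|y|)\,dy=\frac1{2\kappa^2}. \tag{10}$$

So the zone contributes $\{\frac\pi2A_\epsilon+o(1)\}/N$, where $A_\epsilon$ is $A$ with the integrals restricted to $t_3>\epsilon$.

Letting $T\to\infty$ and $\epsilon\to0$ after $n\to\infty$ proves Part 2.

**Step 4: Part 3.** Suppose that $B_L=0$, and take a triple, say $S=\{1,2,3\}$. For almost every $x\in F_S$, we have $\Psi_L(q^S(x,u))=\arg\max_ku_k$ for almost every $u$. Fix such an $x$ and write $q=q^S(x,u)$. By continuity, labels 1 and 2 tie along $u=(0,0,-t)$ for $t>0$. That is,

$$L_{12}(q_1-q_2)=(L_{13}-L_{23})q_3 .$$

Both sides are analytic in $t$, so the identity holds for all real $t$. As $t\to-\infty$, $q\to(0,0,1)$, and thus $L_{13}=L_{23}$. It follows that $q_1=q_2$ at $u=0$.

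Repeating this for the other pairs shows that $L_{12}=L_{13}=L_{23}$ and $q^S(x,0)=(\frac13,\frac13,\frac13)$. The bivariate normal orthant formula gives

$$q^S_k(x,0)=\frac12-\frac{\vartheta_k(x)}{2\pi}, \tag{11}$$

where $\vartheta_k(x)$ is the angle of the noise triangle at vertex $k$. So the triangle is equilateral for almost every $x\in F_S$, and for every such $x$ by continuity. Since $S$ was arbitrary, all off-diagonal entries of $L$ are equal.

Conversely, for an equilateral triangle the law of the noise differences is invariant under permutations of $S$. Then $u_k>u_l$ implies $q_k>q_l$. If $\Psi_L$ is plurality, it returns $\arg\max_ku_k$, and $B_L=0$. ∎

**The benchmarks.** For a single site, (3) gives (9) with $r=K$. Hence $\mathcal E_j=O(n^{-3/2})$ for $j\ge3$. In the coordinates (6) with $u_k-u_l=y$, the probability of returning $[2]$ tends to $\Phi(-|y|/\sigma_{kl}(x_0))$. Domination by (3), together with (10), gives $\mathbb E\,\mathcal E(h_m)\sim A/n$. Replacing $n$ by $N$ completes the proof of (1).

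On $\Omega$, put $\eta=C\sqrt{\log n/n}$. A local model errs only where $t_2\le\eta\langle x\rangle$, and its cost there is at most $f_*\eta\langle x\rangle$. The indicator of this set is at most $\langle x\rangle^2\min\{1,(\eta/t_2)^2\}$. So (5) gives $\max_m\mathcal E(h_m)=O(\eta^2)=O(\log n/n)$. ∎

### S.4 Proof of Theorem 2

By (11), there are $x_1,x_2\in F_S$ with $q^S(x_1,0)\ne q^S(x_2,0)$. For $k\in S$, let $O_k(x)$ be the image under $q^S(x,\cdot)$ of the set where $u_k$ is the unique maximum. By Lemma 2, these three sets are open. Their closures in the open simplex cover it and have $q^S(x,0)$ as their only common point.

Suppose that $O_k(x_1)\cap O_l(x_2)$ were empty whenever $k\ne l$. Then each $O_k(x_1)$ would lie in the closure of $O_k(x_2)$, forcing $q^S(x_1,0)=q^S(x_2,0)$. Hence, for some $k\ne l$, the intersection contains a closed ball $V$. By Lemma 2, there are disjoint compact neighborhoods $U_1,U_2\subset F_S$ of $x_1,x_2$ such that

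$$V\subset O_k(x_0)\ \text{ for }x_0\in U_1,\qquad V\subset O_l(x_0)\ \text{ for }x_0\in U_2 .$$

For $(x_0,\nu)\in(U_1\cup U_2)\times V$, let $u$ solve $q^S(x_0,u)=\nu$, and define $x$ by (6). The Bayes label at $x$ is $k$ over $U_1$ and $l$ over $U_2$. Any other label costs at least $cn^{-1/2}$, and $dx\ge cn^{-1}\,d\nu\,dx_0$.

By (7), the squared Hellinger distance between the law of one vote and $\nu$ is $O(\delta_n^2)$, because $\nu$ stays away from the boundary of the simplex on $S$. Since $M\delta_n^2\to0$, the law of the $M$ votes is within $o(1)$ of $\nu^{\otimes M}$ in total variation, uniformly. Thus, uniformly in $\psi$,

$$\mathbb E\,\mathcal E(h)\ge cn^{-3/2}\int_V\big\{\nu^{\otimes M}(\psi\ne k)+\nu^{\otimes M}(\psi\ne l)-o(1)\big\}\,d\nu .$$

The two probabilities sum to at least one, which proves the theorem. ∎

### S.5 Proof of Theorem 3

The assumption gives $N\delta_n^4\to0$ and $M\delta_n^2\to0$, so $\beta_0=O(M^{-1/2})$. On $\Omega$, the correct matching in step 3 of the algorithm has agreement $1-O(\delta_n)$. Every other matching has agreement bounded away from one, so the algorithm finds the correct one.

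We may restrict to $\Omega$ and $\|x\|\le\log n$. Call $[j]$ a *contender* if $t_j\le\delta_n$. No ballot prefers a non-contender to $[1]$. A non-contender is therefore neither a Condorcet winner nor anyone's first choice. Hence the output is a contender, and it costs at most $f_*\delta_n$.

*At least four contenders.* By (5), this region contributes $O(\delta_n^4)=o(1/N)$.

*Exactly three contenders.* If a site ranks $[1]$ above $[2]$, then only $[3]$ can precede $[1]$. Its ballot therefore lists $[1]$, and prefers it to $[2]$ and to every non-contender. The same holds with $[2]$ and $[3]$ interchanged. Thus $[1]$ is the Condorcet winner whenever $w_2>1/2$ and $w_3>1/2$. By Lemma 3 and (5), the contribution is at most

$$\frac{C\delta_n}n\int_{0\le\tau_2\le\tau_3\le\sqrt n\delta_n}\min\{1,(\beta_0/\tau_2)^4\}\,d\tau=O\Big(\frac{\delta_n^2}{\sqrt N}\Big)=o\Big(\frac1N\Big).$$

*At most two contenders.* All first choices lie in $\{[1],[2]\}$. If $w_2\ne1/2$, the minority label is neither a Condorcet winner nor a plurality winner, so the algorithm returns the majority label. By Lemma 3 and (5), the part with $\delta_n<t_3\le\epsilon$ contributes $O(\epsilon/N)$.

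On $t_3>\epsilon$, the central limit calculation in Step 3 of Section S.3 applies, with domination from the second bound of Lemma 3. It gives $\{\frac\pi2A_\epsilon+o(1)\}/N$. Letting $\epsilon\to0$ completes the proof. ∎
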